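# Sharp Costs for Fixed-Depth Transforms with Power-Law Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Kernel Transform (FKT) applies an $N\times N$ kernel matrix in two stages, from sources to multipoles and from multipoles to targets. We determine how much any fixed number of further stages can save. We allow arbitrary linear circuits, require a fixed entrywise relative error $\varepsilon\le 1/2$, and consider evenly spread data of dimension $\delta$ and kernels behaving like $r^{-s}$ with $2s>\delta$. The optimal cost with three stages is $(1+o(1))N\log_\varphi\log N$, where $\varphi$ is the golden ratio. It is asymptotic to $2N\log^*N$ with four stages and $N\log^*N$ with five, and we find it for every larger fixed number. These leading terms do not depend on the kernel, the dimension or the accuracy. With two stages, accuracy does affect the leading term. For the Cauchy kernel on a planar grid with $N\ge\varepsilon^{-4}$, the cost is at least $N\log N\cdot\log^{2/3-o(1)}(1/\varepsilon)$ as $\varepsilon\to0$.

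## 1 Introduction

Many kernel methods and $N$-body simulations spend most of their time multiplying vectors by a dense matrix with entries $K(|x-y|)$. The FKT of Ryan et al. (2021) approximates this product at cost $O(N\log N)$ for a wide class of kernels. It forms each multipole coefficient directly from the sources and evaluates it directly at the targets.

Its authors propose removing the logarithm with translation operators, as in the Fast Multipole Method (FMM). The FMM passes its data through on the order of $\log N$ successive translations. This raises two questions. Could a better expansion remove the logarithm without any translation? How much is each additional stage worth?

**Contribution.** We answer these questions for power-law kernels, evenly spread data and entrywise relative error. When the decay exponent exceeds half the dimension of the data, the optimal costs at fixed accuracy are as follows, up to a factor $1+o(1)$ (Theorems 3.1 and 4.1).

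| Stages | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Cost | $N\log_\varphi\log N$ | $2N\log^*N$ | $N\log^*N$ | $2N\log^{**}N$ | $N\log^{**}N$ |

For two stages we study the Cauchy kernel of t-SNE on a planar grid. At small $\varepsilon$ the factor $\log N$ is unavoidable, and it is *multiplied* by a power of $\log(1/\varepsilon)$ (Theorem 4.2). One translation stage turns the price of accuracy into an additive $O(N\log^3(1/\varepsilon))$. All the lower bounds allow arbitrary clusters, arbitrarily large coefficients and cancellation.

## 2 Prior Work

**Fast summation.** The two-stage design goes back to Barnes and Hut (1986). Appel (1985) used interactions between clusters, and Greengard and Rokhlin (1987) reached linear cost with translations. Fernando, Lin and Klöckner (2023) synthesize translation operators for general kernels.

**Bounded-depth circuits.** Inverse-Ackermann trade-offs are classical for range and prefix sums (Yao, 1982; Chandra et al., 1985). Our construction for four or more stages adapts their nested blocking. Lower bounds of matching order come from Dolev et al. (1983) and Pudlák (1994), with later developments by Raz and Shpilka (2003) and Drucker and Li (2024). We use their method of removing nodes of high degree, together with matrix rigidity (Valiant, 1977).

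Those bounds are tight up to constant factors. We obtain the constants by tracking the degrees at the input and at the output of each point jointly. To our knowledge, the constants are new even for prefix sums.

**Two-stage lower bounds.** Superconcentrator bounds give $\Omega(N\log^2N/\log\log N)$ for matrices whose minors are all nonzero (Radhakrishnan and Ta-Shma, 2000; see Kumar and Volk, 2019). They do not apply here, since approximations to kernel matrices can have large blocks of low rank. We instead combine a sum over scales with cell sampling, an idea used for data structures by Larsen (2012). We also use the passage to a spread family from the sunflower literature (Alweiss et al., 2021).

## 3 Kernel Transforms with $k$ Stages

### 3.1 The model

Let $X\subset\mathbb R^d$ consist of $N$ points at mutual distance at least 1. We assume that $X$ is *evenly spread* with dimension $\delta>0$:
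$$|X\cap B(x,r)|\asymp r^\delta\qquad(x\in X,\ 1\le r\le\operatorname{diam}X).\tag{1}$$
The kernel is positive and satisfies
$$K(r)\asymp r^{-s},\qquad |K'(r)|=O(K(r)/r)\qquad(r\ge1).\tag{2}$$

A *$k$-stage transform* is a directed acyclic graph with an input and an output for each point of $X$, in which every path has at most $k$ edges. Inputs have no incoming edges and outputs have no outgoing edges. The edges, called *wires*, carry complex weights. Every node other than an input computes the weighted sum of its predecessors. The *cost* is the number of wires. Products of $k$ sparse matrices are examples, and the FKT is an example with $k=2$.

For $0<\varepsilon\le1/2$, let $\mathrm{cost}_k(\varepsilon)$ be the least cost of a $k$-stage transform whose matrix $A$ satisfies
$$|A_{yx}-K(|x-y|)|\le\varepsilon K(|x-y|)\qquad(x\ne y).\tag{3}$$
Write $L=\log(1/\varepsilon)$. Constants may depend on $k,\delta,s$ and the constants in (1) and (2), but not on $N$ or $\varepsilon$. The *planar Cauchy problem* is the case $X=\{1,\dots,n\}^2$ and $K(r)=1/(1+r^2)$.

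Let $E_0(n)=2^n$, and let $E_{j+1}(n)$ be the result of applying $E_j$ to 1 a total of $n$ times. Put $\ell_j(x)=\min\{n\ge0:E_j(n)\ge x\}$, so that $\ell_1=\log^*$ and $\ell_2=\log^{**}$. With $\varphi=(1+\sqrt5)/2$, define
$$\Lambda_3(N)=\log_\varphi\log N,\qquad \Lambda_k(N)=\ell_{\lfloor k/2\rfloor-1}(N)+\ell_{\lceil k/2\rceil-1}(N)\quad(k\ge4).$$

### 3.2 Tree decomposition

Let $X_0=X$, and let $X_h$ be a maximal $2^h$-separated subset of $X_{h-1}$. Give each point of $X_{h-1}$ a nearest parent in $X_h$. The ancestor $\pi_hx\in X_h$ of $x$ then satisfies $|x-\pi_hx|<2^{h+1}$. By (1), $|X_h|=O(N2^{-\delta h})$ when $2^h\le\operatorname{diam}X$.

Call $x,y$ *$h$-close* if $|\pi_hx-\pi_hy|\le32\cdot2^h$. Such a pair is also $(h+1)$-close. A pair has *level $h$* if it is $(h+1)$-close but not $h$-close, and then
$$28\cdot2^h\le|x-y|\le72\cdot2^h.$$
There are $O(\log N)$ levels. The $O(N)$ pairs that are 0-close receive direct wires.

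Let $g=\lceil\log_2(1/\varepsilon)\rceil+C$ for a large integer constant $C$. If $(x,y)$ has level $h$ and $a,b\le h-g$, then $(\pi_ax,\pi_by)$ also has level $h$, and conversely. By (2), $K(|\pi_ax-\pi_by|)$ meets the tolerance (3). We can therefore process level $h$ in three steps:

1. Sum the inputs below each $u\in X_a$.
2. For each $(u,v)\in X_a\times X_b$ of level $h$, send this sum to $v$ with weight $K(|u-v|)$.
3. Add the value at $v$ to every output below it.

By (1), step 2 costs
$$O\big(N2^{\delta(h-a-b)}\big).\tag{4}$$
Steps 1 and 3 cost $N$ each when done directly, and they can be shared between levels. We use this procedure for $h\ge3g$ and write $i=h-g$.

The levels $h<3g$ cost $\varepsilon^{-O(1)}N$ with direct wires. For the planar Cauchy problem the FKT expansion is cheaper. Put $u=x-\pi_hx$, $v=y-\pi_hx$ and $r=|v|$, so that $|u|\le r/15$. The function
$$t\mapsto(1+r^2-2t\,u\cdot v+t^2|u|^2)^{-1}$$
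is analytic and $O(K(r))$ on $|t|\le2$. Hence the Taylor polynomial in $u$ of degree $O(L)$ satisfies (3). It has $O(L^2)$ terms, and each target meets $O(1)$ source clusters per level. Any one level therefore costs $O(NL^2)$ in two stages.

### 3.3 Three stages

Let $f_0=0,f_1=1,\dots$ be the Fibonacci numbers, and put $h_n=f_n+n+g$. Form source sums at the heights $h_n$ with $n$ even, and distribute to targets from the heights $h_n$ with $n$ odd. Each height costs $N$, and $\log_\varphi\log N+O(1)$ heights are needed.

For $h_n\le i<h_{n+1}$, use the heights $h_{n-1}$ and $h_n$. Since $h_{n+1}+g-h_n-h_{n-1}=2-n$, the costs (4) in this range sum to $O(N2^{-\delta n})$. Their total over $n$ is $O(N)$.

### 3.4 Four or more stages

Let $\mu(h)=\lceil2^{\delta h/2}\rceil$. Define sets $H_0\supset H_1\supset\cdots$, all starting at $2g$. The set $H_0$ contains every integer from $2g$ on. The successor of $h$ in $H_{l+1}$ is its $\mu(h)$-th successor in $H_l$.

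To count these heights, put $v(h)=\lfloor h\min(1,\delta/4)\rfloor$. For large $C$ we have $1\le v(h)\le\mu(h)$, and one step in $H_1$ raises $v$ to at least $E_0(v)$. If one step in $H_l$ raises $v$ to at least $E_{l-1}(v)$, then $n$ steps raise it to at least $E_l(n)$. In that case one step in $H_{l+1}$ raises $v$ to at least $E_l(v)$. By induction, at most $\ell_l(N)+O(1)$ elements of $H_l$ lie below the top level, for each fixed $l\ge1$.

Let $p=\lfloor k/2\rfloor-1$ and $q=\lceil k/2\rceil-1$. Form the source sums at heights in $H_p$ directly. For $l<p$, form those at a height in $H_l\setminus H_{l+1}$ from the sums at the preceding height in $H_{l+1}$. This takes at most $p+1$ stages and costs
$$N\ell_p(N)+O(N)+O\Big(\sum_h\mu(h)N2^{-\delta h}\Big)=N\ell_p(N)+O(N).$$
On the target side, use the transposed construction with $H_q,\dots,H_1$. It takes at most $q$ stages and costs $N\ell_q(N)+O(N)$.

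At level $h=i+g$, take $a=i$, and let $b$ be the largest element of $H_1$ not exceeding $i$. The costs (4) sum to $O\big(\sum_{b\ge2g}\mu(b)N2^{\delta(g-b)}\big)=O(N)$. There are at most $p+q+2=k$ stages. We have proved the following.

**Theorem 3.1.** *Assume (1) and (2). For every fixed $k\ge3$,*
$$\mathrm{cost}_k(\varepsilon)\le N\Lambda_k(N)+\varepsilon^{-O(1)}N.$$
*For the planar Cauchy problem, the last term can be replaced by $O(NL^3)$, and $\mathrm{cost}_2(\varepsilon)=O(NL^2\log N)$.*

## 4 Analysis

### 4.1 Optimality for three or more stages

In the three-stage construction, source groups of $a$ points and target groups of $b$ points serve the clusters whose size lies between $\max(a,b)$ and $ab$. This is the origin of the Fibonacci recurrence. Every circuit obeys a constraint of the same kind, whether or not its nodes have a geometric meaning.

**Theorem 4.1.** *Assume (1), (2) and $2s>\delta$. For every fixed $k\ge3$ and fixed $0<\varepsilon\le1/2$,*
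$$\mathrm{cost}_k(\varepsilon)=(1+o(1))\,N\Lambda_k(N)\qquad(N\to\infty).$$

The lower bound is proved in Sections A.1–A.3. It uses only that $|A_{yx}|\asymp|x-y|^{-s}$. Thus getting each entry right to within a constant factor has the same leading cost as getting any fixed number of digits right.

### 4.2 The price of accuracy in two stages

A lower bound on the rank of far-field blocks does not bound the cost, because a matrix of large rank can have very sparse factors. We show that a cheap transform has small rank on a set of sources that is still large enough to determine many Taylor coefficients of the kernel.

**Theorem 4.2.** *There are absolute constants $c,\varepsilon_0>0$ such that, for the planar Cauchy problem with $\varepsilon\le\varepsilon_0$ and $N\ge\varepsilon^{-4}$,*
$$\mathrm{cost}_2(\varepsilon)\ge c\,N\log N\,\frac{L^{2/3}}{(\log L)^{5/3}}.$$

See Sections A.4 and A.5 for the proof.

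### 4.3 Limitations

The results concern fixed linear operators and entrywise relative error. They make no claim about Gaussian or Matérn kernels, or about weaker notions of error. The upper bounds need evenly spread data. The condition $2s>\delta$ in Theorem 4.1 excludes the potential $1/r$ on surfaces and volumes. Since $\Lambda_k$ grows very slowly, the additive terms in Theorem 3.1 dominate at practical sizes.

For two stages we have not closed the gap between the exponents $2/3$ and $2$ of $L$. A matching lower bound at $\varepsilon=N^{-1/4}$ would be $\Omega(N\log^3N)$. That exceeds every depth-two bound we know of for a matrix constructible in polynomial time.

## 5 Examples

### 5.1 The Cauchy kernel

Here $s=2$, so Theorem 4.1 covers grids of dimension at most three. It also covers unit-separated, quasi-uniform points on large spheres of dimension two or three, in any ambient dimension. On the planar grid, in the range of Theorem 4.2,
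$$\mathrm{cost}_2\ge N\log N\cdot L^{2/3-o(1)},\qquad \mathrm{cost}_3\le N\big(\log_\varphi\log N+O(L^3)\big).$$

### 5.2 Prefix sums

**Corollary 5.1.** *Over any field and for fixed $k\ge3$, the least cost of a $k$-stage transform computing all prefix sums of $N$ inputs is $(1+o(1))N\Lambda_k(N)$.*

*Proof.* Take $X=\{1,\dots,N\}$. The construction of Section 3, with constant $g$ and weights $\mathbf 1[u\le v]$, is exact, because passing to ancestors preserves the order of a pair of level $h$.

The lower bound uses the matrix only through Lemma A.1. In the proof of that lemma, order each sampled pair so that $x_i<y_i$. The sampled matrix is then unitriangular, and so are its principal submatrices. This supplies the rank bound needed there. ∎

## 6 Discussion and Broader Impacts

For the planar Cauchy problem at small relative error, no choice of expansion makes a two-stage method linear. A single translation stage reduces $\log N$ to $\log\log N$ and moves the accuracy out of the leading term. Under the hypotheses of Theorem 4.1, no fixed number of stages gives linear cost. The correct two-stage exponent and the range $2s\le\delta$ remain open. The work is theoretical and involves no data or experiments.

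## A Technical Details

We first put a transform in layered form. Delete the inner nodes that lie on no input–output path. Place each remaining inner node according to its longest path from an input, place the outputs in layer $k$, and subdivide the wires that skip layers. The cost grows by a factor of at most $k$.

The *degree* of a node counts its incoming and outgoing wires. New nodes have degree 2, and subdivision does not change the other degrees. We write $\operatorname{nnz}$ for the number of nonzero entries of a matrix.

### A.1 Rigidity on subsets

**Lemma A.1.** *Assume (1), $2s>\delta$, and $|A_{yx}|\asymp|x-y|^{-s}$ for $x\ne y$. If $P\subset X$ and $A[P,P]=R+S$, then*
$$(1+\operatorname{rank}R)(N+\operatorname{nnz}S)\ge c\,|P|^4/N^2.$$

*Proof.* We may assume $P$ is nonempty. Put $\eta=|P|/N$ and $D=1+\operatorname{nnz}(S)/N$. Define $\rho$ by $\rho^\delta=C_0D/\eta^3$, where $C_0$ is a large constant. If $\rho>\operatorname{diam}X$, then $D\ge c\eta^3N$ and the claim follows.

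Otherwise, assign every point to a nearest center in a maximal $\rho$-separated subset of $X$. This gives $O(N/\rho^\delta)$ cells with $O(\rho^\delta)$ points each. Hence $\Omega(\eta N/\rho^\delta)$ cells each contain $\Omega(\eta\rho^\delta)$ points of $P$, and in particular at least two. Greedily select $m=\Omega(\eta N/\rho^\delta)$ of these cells whose centers $c_i$ are $4\rho$-separated.

In each selected cell, independently choose a uniform pair of distinct points $x_i,y_i\in P$. The expected number of nonzero entries $S_{y_ix_j}$ is
$$O\big(ND/(\eta\rho^\delta)^2\big)\le m/2$$
when $C_0$ is large. Fix a choice with at most $m/2$ such entries, and discard each index $i$ whose row contains one. On the remaining indices, of which there are at least $m/2$, we have $A_{y_ix_j}=R_{y_ix_j}$.

On these indices the matrix $B_{ij}=A_{y_ix_j}/A_{y_ix_i}$ has unit diagonal, and $|B_{ij}|=O((\rho/|c_i-c_j|)^s)$ for $i\ne j$. There are $O(2^{\delta n})$ centers within $2^n\rho$ of $c_i$. Since $2s>\delta$, every row of $B$ has squared norm $O(1)$. Therefore
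$$\operatorname{rank}R\ge\operatorname{rank}B\ge|\operatorname{tr}B|^2/\|B\|_F^2=\Omega(m)=\Omega(\eta^4N/D).\qquad∎$$

### A.2 Gaps in the degrees

Let $\tau=k+7$ and $G_0(a,b)=ab^\tau$. Let $G_{j+1}(a,b)$ be the result of applying $u\mapsto G_j(u,a)$ to $a$ a total of $b^\tau$ times. For a large integer $w$, put
$$F(a,b)=\begin{cases}w^7ab,&k=3,\\ G_{k-3}(a,b),&k\ge4.\end{cases}$$

**Lemma A.2.** *Let a layered $k$-stage transform with total degree at most $wN$ compute a matrix as in Lemma A.1, where $w$ exceeds a sufficiently large constant. Let $w\le b\le a$ be integers with $F(a,b)\le N$. Then fewer than $N/w$ points have both of these properties:*

- *the input has no neighbor with degree in $(b,F(a,b)]$;*
- *the output has no neighbor with degree in $(a,F(a,b)]$.*

*The same holds with inputs and outputs exchanged.*

*Proof.* The last sentence follows by transposition. Suppose that the set $P$ of such points has size at least $N/w$.

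List the inner layers from the outside in, so that $V_1,V_2,V_3,V_4,\dots,V_{k-1}$ are the layers $1,k-1,2,k-2,\dots$. We construct nested intervals $(a_t,e_t]$, starting from
$$a_1=b,\qquad a_2=a,\qquad e_1=e_2=F(a,b).$$
For $k=3$ nothing more is needed. For $k\ge4$ we maintain $e_t=G_{k-1-t}(a_t,a_{t-1})$ for $t\ge2$.

Let $2\le t\le k-2$. By definition, $(a_t,e_t]$ is a disjoint union of $a_{t-1}^\tau$ intervals of the form $(u,G_{k-2-t}(u,a_t)]$. For one of them, the nodes of $V_{t+1}$ with degree in that interval have total degree at most $wN/a_{t-1}^\tau$. Take it as $(a_{t+1},e_{t+1}]$.

Delete from $P$ every point whose input (if $t+1$ is odd) or output (if $t+1$ is even) is joined to one of these nodes by a path whose nodes in $V_{t-1},V_{t-3},\dots$ have degrees at most $a_{t-1},a_{t-3},\dots$. This deletes at most $wNa_{t-1}^{k-\tau}\le N/w^6$ points. After all the steps, a set $P'$ of size at least $N/(2w)$ remains.

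Put $e=e_{k-1}$ and $\Pi=a_1\cdots a_{k-1}$. For every $k\ge3$ we have $w^7\Pi\le e\le N$. For $k\ge4$ this uses $e=a_{k-1}a_{k-2}^\tau$ and $w\le a_1\le\dots\le a_{k-2}$.

Write $A[P',P']=R+S$, where $R$ collects the paths that meet an inner node of degree greater than $e$. Grouping these paths by the first such node gives $\operatorname{rank}R\le wN/e$.

On any other path, the node in $V_t$ has degree at most $a_t$. This follows by induction on $t$: its degree is at most $e\le e_t$, and the choice of $P'$ excludes $(a_t,e_t]$. There are at most $wN\Pi$ such paths, so $\operatorname{nnz}S\le wN\Pi$. Hence
$$(1+\operatorname{rank}R)(N+\operatorname{nnz}S)\le4w^2N^2\Pi/e\le4N^2/w^5.$$
Lemma A.1 bounds the left side below by $cN^2/(16w^4)$. This is a contradiction for large $w$. ∎

### A.3 Counting the scales

Define $T_0=T_1=w$ and $T_{i+1}=F(T_i,T_{i-1})$.

**Lemma A.3.** *For large $w$, we have $T_i\le N$ whenever $0\le i\le(1-o(1))\Lambda_k(N)-O(\log w)$.*

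*Proof.* For $k=3$, the recurrence gives $w^7T_i=w^{8f_{i+1}}$, and $f_{i+1}\le\varphi^i$. This proves the claim.

Let $k\ge4$. For $j\ge0$ and positive integers $x,n$,
$$E_j(x)\ge2^x,\qquad \ell_{j+1}(E_j(x))\le\ell_{j+1}(x)+1,\qquad E_j(x)^n\le E_j(nx).\tag{5}$$
The last is an identity for $j=0$. For $j\ge1$ it follows from $E_j(x+1)\ge2^{E_j(x)}\ge E_j(x)^2$. The first two imply $\ell_{j+1}(x^{O(1)})\le\ell_{j+1}(x)+O(1)$.

Let $a\ge b\ge2$. Direct calculation gives
$$G_1(a,b)=a^{1+\tau b^\tau},\qquad \log G_2(a,b)=(1+\tau a^\tau)^{b^\tau}\log a.\tag{6}$$
We claim that $\ell_j(G_{2j}(a,b))\le\ell_j(a)+O(1)$ for $j\ge1$. For $j=1$ this follows from (6). If it holds for $j$, then the definition of $G$ gives
$$\ell_j(G_{2j+1}(a,b))\le\ell_j(a)+O(b^\tau),\qquad \ell_j(G_{2j+2}(a,b))\le a^{O(1)}.\tag{7}$$
The second bound and (5) give the claim for $j+1$.

We now choose a sequence $u_i$ satisfying $u_{i+1}\le E_j(u_i^{\,C})$ for an integer constant $C$.

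- **$k=2j+4$.** By (6) or (7), $\ell_j(T_{i+1})\le(T_{i-1}\ell_j(T_i))^{O(1)}$. Applying this twice gives $\ell_j(T_{i+2})\le T_i^{O(1)}$. Take $u_i=T_{2i}$.
- **$k=2j+5$ with $j\ge1$.** By (7), we can take $u_i=T_i$.
- **$k=5$, with $j=0$.** Take $u_i=T_i\lceil\log_2T_{i+1}\rceil$. Then $T_{i+1}\le2^{u_i}$, and (6) gives $\log\log T_{i+2}\le u_i^{O(1)}$.

Since $u_i\ge w\ge C+1$, (5) gives $u_{i+1}^{C+1}\le E_j(u_i^{C+1})$. Hence $\ell_{j+1}(u_i)\le i+O(\log w)$. The lemma follows, since $\Lambda_k=2\ell_{j+1}$ in the even case and $\Lambda_k\sim\ell_{j+1}$ in the odd cases. ∎

**Proof of Theorem 4.1.** The upper bound is Theorem 3.1. For the lower bound, put $\Lambda=\Lambda_k(N)$ and $w=\lceil\Lambda\rceil^2$. We may assume the cost is at most $N\Lambda$. For large $N$, the layered transform then has total degree at most $wN$.

Let $m$ be the largest integer at most $\Lambda$ with $T_m\le N$. By Lemma A.3, $m=(1-o(1))\Lambda$. For $0\le i<m$, let $n_i(x)$ count the wires joining the input or the output of $x$ to a node with degree in $(T_i,T_{i+1}]$.

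Apply both forms of Lemma A.2 with $(a,b)=(T_i,T_{i-1})$ for $1\le i<m$. For all but $2mN/w=o(N)$ points $x$, and for all these $i$,
$$n_i(x)=0\quad\Longrightarrow\quad n_{i-1}(x)\ge2.$$
Indeed, the input and the output must then each have a neighbor with degree in $(T_{i-1},T_i]$. It follows that $\sum_in_i(x)\ge m-1$.

The wires counted have an inner endpoint of degree greater than 2, so they are distinct wires of the original transform. Its cost is at least $(N-o(N))(m-1)$. ∎

### A.4 Taylor coefficients from a small set

We use the inequality of Brudnyi and Ganzburg (1973). If $V\subset\mathbb R^2$ is a convex body, $U\subset V$ has positive area, and $f$ is a polynomial of degree at most $n$, then
$$\sup_V|f|\le(8|V|/|U|)^n\sup_U|f|.$$
The case of complex coefficients follows by considering $\operatorname{Re}(e^{i\theta}f)$. From now on we identify the plane with $\mathbb C$.

**Lemma A.4.** *Let $t$ be sufficiently large and $p\ge1$. Let $U$ be a subset of a unit square with area at least $e^{-t}$. There are a point $z_0$ in the square, $O(p^2)$ points of $U$ within distance 1 of $z_0$, and linear combinations $\lambda_{\alpha\beta}$ of evaluations at these points, for $0\le\alpha,\beta<2p$, with the following properties. The coefficients of each $\lambda_{\alpha\beta}$ have absolute sum at most $e^{21tp}$. With $u=z-z_0$,*
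$$\big|\lambda_{\alpha\beta}(u^i\bar u^j)-\mathbf 1[(i,j)=(\alpha,\beta)]\big|\le e^{-tp}\qquad\text{for all }i,j\ge0.$$

*Proof.* Divide the square into squares of side $\sigma=1/\lceil e^{3t}\rceil$. In one of them, $V$, the set $U$ has relative area at least $e^{-t}$. Let $z_0$ be the center of $V$.

Choose interpolation nodes in $U\cap V$ for the polynomials in $u,\bar u$ of total degree at most $8p$, so that the absolute Vandermonde determinant is at least half its supremum. The Lagrange polynomials are bounded by 2 on $U\cap V$, and hence by $2(8e^t)^{8p}$ on $V$.

Let $\lambda_{\alpha\beta}(f)$ be the coefficient of $u^\alpha\bar u^\beta$ in the interpolant of $f$. For a polynomial of degree at most $8p$ bounded by 1 on $V$, this coefficient is at most $C^p\sigma^{-\alpha-\beta}$, as its Chebyshev expansion shows. The absolute sum of the coefficients of $\lambda_{\alpha\beta}$ is therefore at most $(Ce^{8t}\sigma^{-4})^p\le e^{21tp}$.

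The functional is exact when $i+j\le8p$. Otherwise $|u^i\bar u^j|\le\sigma^{8p}$ on $V$, and the error is at most $(Ce^{8t}\sigma^4)^p\le e^{-tp}$. ∎

We also need the Taylor coefficients of $|\omega+v-u|^{-2}$ for $|\omega|\ge8$. This function is the product of
$$\frac1{\omega+v-u}=\sum_{\alpha,\alpha'\ge0}\binom{\alpha+\alpha'}{\alpha}\frac{u^\alpha(-v)^{\alpha'}}{\omega^{1+\alpha+\alpha'}}$$
and its conjugate. The absolute values of all its coefficients sum to $(|\omega|-2)^{-2}$.

Let $T(\omega)$ be the $p^2\times p^2$ matrix of coefficients of $v^{\alpha'}\bar v^{\beta'}u^\alpha\bar u^\beta$ with all four exponents in $[p,2p)$. For an absolute constant $C_1$,
$$\|T(\omega)\|\le p^2|\omega|^{-2}(2/|\omega|)^{4p},\qquad \|T(\omega)^{-1}\|\le C_1^p\ \text{ if }|\omega|\le13.\tag{8}$$
The first bound follows entry by entry. For the second, $T(\omega)$ is a diagonal rescaling of $Q\otimes Q$, where $Q=\big(\binom{\alpha+\alpha'}{\alpha}\big)_{p\le\alpha,\alpha'<2p}$. The matrix $Q$ is a principal submatrix of $BB^{\mathsf T}$, where $B=\big(\binom\alpha i\big)_{0\le\alpha,i<2p}$. The inverse of $B$ has entries $(-1)^{\alpha-i}\binom\alpha i$, so $\|Q^{-1}\|\le\|B^{-1}\|_F^2\le16^p$.

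### A.5 Proof of Theorem 4.2

Fix an integer $\Gamma\ge26$ such that $C_1^pp^2(4/\Gamma)^{4p}\le1/2$ for all $p\ge1$. Throughout, $L$ is sufficiently large.

Let $J\asymp\log N$ be the number of powers of two in $[n^{1/2},n^{3/4}]$. For a layered two-stage transform with middle nodes $u$, put
$$w=\max\Big(1,\ \frac1{NJ}\sum_u\deg u\Big),\qquad M=L^6.$$
It suffices to prove $w=\Omega(L^{2/3}/(\log L)^{5/3})$. We may assume $w\le L$.

**Step 1: choosing a scale.** For one of these powers of two $\rho$, put $D=\rho^2$. Call a node *small* if its degree is below $D/M$, *large* if it is above $DM$, and *medium* otherwise. Consider
$$\frac1{\log M}\sum_{\text{medium}}\deg u+\frac MD\sum_{\text{small}}(\deg u)^2+DM\cdot\#\{\text{large}\}.\tag{9}$$
When (9) is summed over $\rho$, each node contributes $O(\deg u)$. Indeed, it is medium at $O(\log M)$ scales, and its other contributions form geometric series. Fix a scale at which (9) is $O(wN)$.

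Shrink the plane by the factor $\rho$. Let each grid point represent a half-open cell of side $1/\rho\le\varepsilon$ and area $1/D$. Choose $m\asymp N/D$ unit squares $g_i+[0,1)^2$, aligned with the cells, such that the $g_i$ lie in a translate of $\Gamma\mathbb Z^2$ and each $g_i+[0,\Gamma)^2$ is covered by cells.

Call a source *good* if it has at most $W=\lceil Cw\log L\rceil$ medium neighbors and its small neighbors have total degree at most $CwD/M$. For a large constant $C$, (9) and Markov's inequality show that at most a quarter of the sources in our squares are not good. So in at least $m/2$ squares, at least half of the sources are good.

**Step 2: sampling the medium nodes.** Keep each medium node independently with probability $q=M^{-2}$. By (9), there are $O(wNM\log L/D)$ medium nodes. The expected number kept is therefore $o(m)$ as $L\to\infty$.

Fix a square in which at least half of the sources are good. Let $\mu$ be uniform on its good sources, let $\mathcal N(x)$ be the set of medium neighbors of $x$, and put $\kappa=W/q$. Choose a set of nodes $Z$, maximal under inclusion, such that
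$$\mu\{Z\subset\mathcal N(x)\}\ge\kappa^{-|Z|}.$$
The empty set qualifies, so $Z$ exists, and $|Z|\le W$. Let $\nu$ be $\mu$ conditioned on this event. By maximality, $\nu\{Z'\subset\mathcal N(x)\}\le\kappa^{-|Z'|}$ for every $Z'$ disjoint from $Z$.

Define
$$Y=\mathbb E_{x\sim\nu}\Big[q^{-|\mathcal N(x)\setminus Z|}\,\mathbf 1[\text{all of }\mathcal N(x)\setminus Z\text{ is kept}]\Big].$$
Then $\mathbb EY=1$, and
$$\mathbb EY^2=\mathbb E_{x,x'\sim\nu}\,q^{-|(\mathcal N(x)\cap\mathcal N(x'))\setminus Z|}\le\mathbb E_{x\sim\nu}\sum_{Z'\subset\mathcal N(x)\setminus Z}(q\kappa)^{-|Z'|}\le(1+1/W)^W<3.$$
By the Paley–Zygmund inequality, $Y\ge1/2$ with probability at least $1/12$. In that case, the good sources whose medium neighbors are all kept or in $Z$ occupy an area of at least
$$\tfrac14(q/\kappa)^W=:e^{-t},\qquad \log L\le t=O(W\log L).$$

With probability bounded away from zero, this happens in $m'=\Omega(m)$ squares. Fix such an outcome in which at most $m$ nodes are kept. Call the resulting sets of sources $U_i$, and discard the other squares.

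These sources meet at most $(W+1)m$ medium nodes, and by (9) there are at most $m$ large nodes. On the columns in $\bigcup U_i$ we therefore have
$$A=R+S,\qquad \operatorname{rank}R\le(W+2)m,\tag{10}$$
where $S$, the contribution of the small nodes, has $O(wD/M)$ nonzero entries per column.

**Step 3: a sample of low rank.** Put $p=\lfloor L/(43t)\rfloor$. We will show $p^2=O(W)$, for which we may assume $p\ge1$.

Apply Lemma A.4 to each $U_i$ to obtain source samples with center $z_i$. For the targets, apply the lemma to $[0,1)^2$ with the same $t$. Translate this configuration by $g_i+10+\xi$, where $\xi$ is uniform in $[0,1)^2$, and call its center $\zeta_i$. Each sample selects the row or column of the cell containing it.

Each cell contains $O(p^2/D)$ target samples in expectation. The expected number of sampled nonzero entries of $S$ is thus
$$O\Big(mp^2\cdot\frac{wD}M\cdot\frac{p^2}D\Big)=O(m/L).$$
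Fix $\xi$ for which this number is at most $m$. By (10), the sampled matrix has rank at most $(W+3)m$.

**Step 4: the same sample has high rank.** Put $\omega_{ij}=\zeta_i-z_j$. Then $9\le|\omega_{ii}|\le13$, and $|\omega_{ij}|\ge|g_i-g_j|/2\ge\Gamma/2$ for $i\ne j$. By (3) and $1/\rho\le\varepsilon$, the entry of $\rho^2A$ at samples $\zeta,z$ is $(1+O(\varepsilon))|\zeta-z|^{-2}$.

Apply the functionals with indices in $[p,2p)$ to both sides of the sampled matrix $\rho^2A$. This does not increase the rank. By Section A.4, block $(i,j)$ of the result differs from $T(\omega_{ij})$ in each entry by
$$O\big((e^{-tp}+\varepsilon e^{42tp})|\omega_{ij}|^{-2}\big)=O\big(e^{-tp}|\omega_{ij}|^{-2}\big).$$

Multiply block row $i$ by $T(\omega_{ii})^{-1}$, and write the result as $I+\Delta$. By (8), the choice of $\Gamma$, and $t\ge\log L$, every block satisfies $\|\Delta_{ij}\|\le|\omega_{ij}|^{-2}$. Consequently
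$$\|\Delta\|_F^2\le p^2\sum_{i,j}|\omega_{ij}|^{-4}\le m'p^2/2.$$
The kernel of $I+\Delta$ has dimension at most $\|\Delta\|_F^2$, so its rank is at least $m'p^2/2$. Comparison with Step 3 gives $p^2=O(W)$.

Finally, $L\le43t(p+1)=O(W^{3/2}\log L)$. Hence $W=\Omega((L/\log L)^{2/3})$. Since $W=O(w\log L)$, we obtain $w=\Omega(L^{2/3}/(\log L)^{5/3})$. ∎
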